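# A short proof of the asymptotic normality of the single-index Extreme-PLS estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the central limit theorem of Bousebata, Enjolras and Girard for the Extreme-PLS estimator. The setting is theirs: independent data from a single-index inverse regression model, a heavy-tailed response, a regularly-varying link function, and a deterministic threshold, under the same moment and bias conditions. The whole contribution of the noise is removed by a first-moment bound. What remains is a scalar multiple of the true direction, which is handled by one univariate central limit theorem. The same asymptotic variance is obtained, and the bias condition is slightly relaxed.

*Keywords:* Extreme-value analysis, Partial Least Squares, Inverse regression, Central limit theorem.

*2020 MSC:* 62G32, 62E20, 62H12.

## 1. Introduction

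When a response $Y$ is observed together with many covariates $X\in\mathbb R^p$, it is common to summarize $X$ by a few linear combinations. Partial least squares (PLS) [11] and Sliced inverse regression [9] are two classical ways of choosing them. Several methods have since been designed for the case where only the large values of $Y$ matter. They rely on tail conditional independence [1, 6], on a tail single-index model [12], or on the covariance between $X$ and $Y$ above a high threshold. The last approach is the Extreme-PLS (EPLS) method of Bousebata, Enjolras and Girard [5].

The main result of [5], its Theorem 1, is a Gaussian limit for the EPLS estimator, and this limit is supported by the line spanned by the true direction $\beta$. The proof goes through eight lemmas and three propositions. Its core is a central limit theorem for $2(d+1)$ empirical tail-moments, where $d$ is the number of non-zero coordinates of $\beta$. Ten limiting variances and covariances are computed, and a delta method shows that the resulting covariance matrix has rank one. The zero coordinates of $\beta$ and the bias are then treated by two further arguments.

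Later works have extended the method. Shrinkage versions are introduced in [2], where the estimator normalized to unit length is shown to converge faster than the usual extreme-value rate. Consistency with rates is proved in [7] for a related family of estimators with functional covariates and a random threshold. Missing and dependent data are considered in [8], again by way of a joint limit theorem for coordinatewise tail-moments. We know of no other proof of [5, Theorem 1] than the original one.

Our argument rests on the following observation. The estimator is linear in $X$, so it is exactly a scalar multiple of $\beta$ plus a noise term. The bound that controls the bias is a bound on the expectation of a non-negative variable. By Markov's inequality, it therefore controls the *entire* empirical noise term, fluctuations included. Once this term is removed, the problem is one-dimensional, and neither coordinates nor covariance matrices are needed. We obtain [5, Theorem 1] under its own assumptions and with the same variance, without using any result of [5].

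The individual tools are not new. Karamata's theorem, a Hölder bound on the population noise term and Lyapunov's theorem all appear in [5]. A bound of the same order on an empirical noise moment is used in [7] to prove consistency. The linearization of an empirical covariance is the usual delta method [10, Chapter 3]. Our contribution is to combine them so that the multivariate part of the proof disappears.

Section 2 recalls the model and splits the estimator into signal and noise. The results are stated in Section 3 and discussed in Section 4. Complete proofs are given in the Appendix.

## 2. Single-index EPLS framework

We write $h\in RV_\rho$ when $h$ is measurable, ultimately positive, and $h(ty)/h(y)\to t^\rho$ as $y\to\infty$ for every $t>0$. The model and the assumptions are those of [5].

**(M₁)** $X=g(Y)\beta+\varepsilon$, where $Y$ is real-valued, $g:\mathbb R\to\mathbb R$, and $\beta\in\mathbb R^p$ has Euclidean norm $\|\beta\|=1$.

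**(A₁)** $Y$ has a density $f\in RV_{-1/\gamma-1}$, with $0<\gamma<1$.

**(A₂)** $g\in RV_c$, with $c>0$.

**(A₃)** $\mathbb E\|\varepsilon\|^q<\infty$ for some $q>1/(\gamma c)$.

The noise $\varepsilon$ need not be centered, and it may depend on $Y$ in any way.

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$. For a scalar or vector function $W$ of $(X,Y)$, with sample values $W_i$, set

$$m_W(y)=\mathbb E(W\mathbb 1_{\{Y\ge y\}}),\qquad \hat m_W(y)=\frac1n\sum_{i=1}^nW_i\mathbb 1_{\{Y_i\ge y\}},$$

and let $\bar F=m_1$ and $\hat{\bar F}=\hat m_1$. The EPLS vector and its estimator are

$$v=\bar F\,m_{XY}-m_X\,m_Y,\qquad \hat v=\hat{\bar F}\,\hat m_{XY}-\hat m_X\,\hat m_Y .$$

Given deterministic thresholds $y_n\to\infty$, let

$$k_n=n\bar F(y_n),\qquad \delta_n=\frac{1}{g(y_n)\bar F(y_n)^{1/q}} .$$

Throughout, $n$ is large enough for $y_n>0$ and $g>0$ on $[y_n,\infty)$. We work with the rescaled variables

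$$S=Y/y_n,\qquad G=g(Y)/g(y_n),\qquad e=\varepsilon/g(y_n),$$

and with the tail mean and its unbiased estimate

$$M(W)=\mathbb E(W\mid Y\ge y_n),\qquad \hat M(W)=\frac1{k_n}\sum_{i=1}^nW_i\mathbb 1_{\{Y_i\ge y_n\}} .$$

The dependence of these objects on $n$ is left implicit. Note that $M(1)=1$, whereas $\hat M(1)$ is random. Finally, put

$$C(W)=M(SW)-M(S)M(W),\qquad \hat C(W)=\hat M(1)\hat M(SW)-\hat M(S)\hat M(W).$$

Both maps are linear in $W$, and $X/g(y_n)=G\beta+e$ under (M₁). With $s_n=y_ng(y_n)\bar F(y_n)^2$, this gives the exact decompositions

$$v(y_n)=s_n\{C(G)\beta+C(e)\},\qquad \hat v(y_n)=s_n\{\hat C(G)\beta+\hat C(e)\}. \tag{1}$$

## 3. Main results

We first bound the two noise terms in (1).

**Proposition 1.** *Assume (M₁), (A₁), (A₂), (A₃) and $2\gamma(c+1)<1$, and let $y_n\to\infty$. Then $\delta_n\to0$, $C(e)=o(\delta_n)$ and $\hat C(e)=o_P(\delta_n)$.*

The signal terms $C(G)$ and $\hat C(G)$ are real numbers that depend on the response only. To describe their limits, let $(\theta_1,\theta_2,\theta_3,\theta_4)=(0,1,c,c+1)$ and

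$$b_{ij}=\frac{(1-\gamma\theta_i)(1-\gamma\theta_j)}{1-\gamma(\theta_i+\theta_j)},\qquad a_1=\frac{(1-\gamma)(1-\gamma c)}{\gamma^2c},\qquad a_2=\frac{1-\gamma(c+1)}{\gamma^2c}.$$

These are the constants of [5], whose asymptotic variance is

$$\lambda(c,\gamma)=a_1^2(3+b_{44})+a_2^2(2b_{23}+b_{22}+b_{33})-2a_1a_2(2+b_{24}+b_{34}). \tag{2}$$

**Proposition 2.** *Assume (A₁), (A₂) and $2\gamma(c+1)<1$, and let $y_n\to\infty$ with $k_n\to\infty$. Then*

$$C(G)\to\kappa:=\frac{\gamma^2c}{(1-\gamma)(1-\gamma c)(1-\gamma(c+1))}>0$$

*and*

$$\xi_n:=\sqrt{k_n}\left(\frac{\hat C(G)}{C(G)}-1\right)\xrightarrow{d}\xi\sim\mathcal N(0,\lambda(c,\gamma)).$$

Substituting these two results in (1) gives the main theorem.

**Theorem 1.** *Assume (M₁), (A₁), (A₂), (A₃) and $2\gamma(c+1)<1$, and let $y_n\to\infty$ with $n\bar F(y_n)\to\infty$. Then*

$$\frac{\hat v(y_n)}{\|v(y_n)\|}=\left(1+\frac{\xi_n}{\sqrt{k_n}}\right)\beta+o_P(\delta_n). \tag{3}$$

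*If moreover $n\bar F(y_n)^{1-2/q}/g^2(y_n)$ is bounded, then*

$$\sqrt{n\bar F(y_n)}\left(\frac{\hat v(y_n)}{\|v(y_n)\|}-\beta\right)\xrightarrow{d}\xi\beta,\qquad \xi\sim\mathcal N(0,\lambda(c,\gamma)).$$

This contains [5, Theorem 1], where the sequence $n\bar F(y_n)^{1-2/q}/g^2(y_n)$ is required to tend to zero. Expansion (3) also explains why the limit is degenerate: the Gaussian term affects only the length of $\hat v(y_n)$.

Two related statements follow with little extra work. They play no role in the proof of Theorem 1, and neither needs a bias condition.

**Corollary 1.** *Assume (M₁), (A₁), (A₂), (A₃) and $2\gamma(c+1)<1$, and let $y_n\to\infty$ with $k_n\to\infty$. Then*

*(i) $\hat v(y_n)/\|\hat v(y_n)\|-\beta=o_P(\delta_n)$;*

*(ii) $\sqrt{k_n}\,\{\hat v(y_n)-v(y_n)\}/\|v(y_n)\|\xrightarrow{d}\xi\beta$, with $\xi\sim\mathcal N(0,\lambda(c,\gamma))$.*

Part (i) implies [2, Proposition 2]. Rates involving $\delta_n$ are obtained for variants of the estimator in [7, Theorem 1] and [8, Theorem 1]. Part (ii) is [5, Proposition 4].

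## 4. Discussion

The proof of Theorem 1 consists of one application of Karamata's theorem, one first-moment bound and one scalar central limit theorem. The joint normality of the individual tail-moments [5, Proposition 3] is not needed, and we do not reprove it. Since $\beta$ and $\varepsilon$ enter only through norms, the proof of Theorem 1 is unchanged when $\mathbb R^p$ is replaced by a separable Hilbert space. It does use the independence of the observations and a deterministic threshold, so it does not cover the settings of [7, 8].

The proof also gives a more readable form of (2). Let $P$ be a Pareto variable with tail-index $\gamma$, and let $\Pi=(P-\mathbb EP)(P^c-\mathbb EP^c)$, so that $\mathbb E\Pi=\kappa$. The variable $H$ defined in (7) below equals $\Pi+\kappa$. Hence

$$\lambda(c,\gamma)=4+\frac{\operatorname{var}(\Pi)}{(\mathbb E\Pi)^2}.$$

The second term is the relative asymptotic variance of the sample covariance of $(P,P^c)$. The constant $4$ reflects the random number of exceedances, which enters $\hat v$ through its square.

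## 5. Appendix: Proofs

### 5.1. Preliminary results

Besides elementary probability, we use two classical results.

**(K)** Let $h\in RV_\rho$. If $\rho>0$, then $h(y)\to\infty$. If $\rho<-1$, then $\int_y^\infty h(t)\,dt$ is finite for large $y$ and is equivalent to $yh(y)/(-\rho-1)$ as $y\to\infty$. See [4, Propositions 1.5.1 and 1.5.10].

**(L)** For each $n$, let $Z_{n,1},\dots,Z_{n,n}$ be independent, identically distributed and centered real variables. If $n\mathbb EZ_{n,1}^2\to\sigma^2\in(0,\infty)$ and $n\mathbb E|Z_{n,1}|^r\to0$ for some $r>2$, then $\sum_iZ_{n,i}\xrightarrow{d}\mathcal N(0,\sigma^2)$. See [3, Theorem 27.3].

Set $D=\hat M-M$. Since the observations are independent and identically distributed, for every real $W$,

$$\mathbb E\hat M(W)=M(W),\qquad k_n\,\mathbb E\{D(W)^2\}=M(W^2)-\bar F(y_n)M(W)^2, \tag{4}$$

whenever the right-hand sides are finite.

Let $P$ be a random variable with $\mathbb P(P>t)=t^{-1/\gamma}$ for $t\ge1$. The following lemma, a form of Karamata's theorem (compare [5, Lemma 2]), states that the tail moments of $(S,G)$ converge to the moments of $(P,P^c)$.

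**Lemma 1.** *Assume (A₁) and (A₂), and let $y_n\to\infty$. If $a,b\ge0$ and $\gamma(a+bc)<1$, then*

$$M(S^aG^b)\to\frac1{1-\gamma(a+bc)}=\mathbb E(P^{a+bc}).$$

**Proof.** The function $t\mapsto t^ag(t)^bf(t)$ is regularly varying with index $a+bc-1/\gamma-1<-1$. Applying (K) to it and to $f$,

$$M(S^aG^b)=\frac{\int_{y_n}^\infty t^ag(t)^bf(t)\,dt}{y_n^a\,g(y_n)^b\int_{y_n}^\infty f(t)\,dt}\to\frac{1/\gamma}{1/\gamma-a-bc}.\qquad\square$$

### 5.2. Proofs of main results

**Proof of Proposition 1.** By (K), $\bar F(y)\sim\gamma yf(y)$, so $g\bar F^{1/q}$ is regularly varying with index $c-1/(q\gamma)>0$. Hence $\delta_n\to0$. Next, (A₃) and dominated convergence give

$$M(\|e\|^q)=\delta_n^q\,\mathbb E\big(\|\varepsilon\|^q\mathbb 1_{\{Y\ge y_n\}}\big)=o(\delta_n^q). \tag{5}$$

Since $q>1/(\gamma c)>2$ and $2\gamma<1$, the Cauchy–Schwarz and Jensen inequalities and Lemma 1 yield

$$M(S\|e\|)\le M(S^2)^{1/2}M(\|e\|^q)^{1/q}=o(\delta_n).$$

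We also have $M(S)=O(1)$. By (4) and Markov's inequality, it follows that $\hat M(S\|e\|)=o_P(\delta_n)$ and $\hat M(S)=O_P(1)$. Finally, $S\ge1$ on $\{Y\ge y_n\}$, so

$$\|C(e)\|\le2M(S)M(S\|e\|),\qquad \|\hat C(e)\|\le2\hat M(S)\hat M(S\|e\|).\qquad\square$$

**Proof of Proposition 2.** Lemma 1 gives $C(G)\to\mathbb E(P^{c+1})-\mathbb E(P)\mathbb E(P^c)=\kappa$. Writing $\hat M=M+D$ in the definition of $\hat C(G)$ and expanding,

$$\hat C(G)-C(G)=D(H_n)+D(1)D(SG)-D(S)D(G), \tag{6}$$

where

$$H_n=SG+M(SG)-M(G)\,S-M(S)\,G.$$

Fix $r>2$ such that $r\gamma(c+1)<1$. By Lemma 1, $M(W^r)=O(1)$ for each $W\in\{1,S,G,SG\}$. This has two consequences. First, by (4), the two products in (6) are $O_P(1/k_n)$. Second, $M(|H_n|^r)=O(1)$.

Moreover, $M(H_n^2)$ is a fixed polynomial in the moments $M(S^aG^b)$, $a,b\in\{0,1,2\}$. Lemma 1 thus shows that $M(H_n^2)\to\mathbb E(H^2)$, where

$$H=P^{c+1}+\mathbb E(P^{c+1})-\mathbb E(P^c)\,P-\mathbb E(P)\,P^c. \tag{7}$$

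This limit is positive because $\mathbb EH=2\kappa$.

Now $\sqrt{k_n}\,D(H_n)=\sum_iZ_{n,i}$, where the $Z_{n,i}$ are independent centered copies of $k_n^{-1/2}H_n\mathbb 1_{\{Y\ge y_n\}}$. They satisfy

$$n\mathbb EZ_{n,1}^2=M(H_n^2)-\bar F(y_n)M(H_n)^2\to\mathbb E(H^2),\qquad n\mathbb E|Z_{n,1}|^r\le2^rk_n^{1-r/2}M(|H_n|^r)\to0.$$

By (L), (6) and Slutsky's lemma, $\xi_n\xrightarrow{d}\mathcal N(0,\mathbb E(H^2)/\kappa^2)$.

It remains to match this variance with (2). Put $U_j=P^{\theta_j}/\mathbb E(P^{\theta_j})$. Then $\mathbb E(U_iU_j)=b_{ij}$, and in particular $b_{1j}=1$. Since $a_1=\mathbb E(P^{c+1})/\kappa$ and $a_2=\mathbb E(P)\mathbb E(P^c)/\kappa$, equation (7) reads

$$H/\kappa=a_1(U_1+U_4)-a_2(U_2+U_3).$$

Squaring and taking expectations gives (2). $\square$

**Proof of Theorem 1.** By Propositions 1 and 2, $\|C(G)\beta+C(e)\|=C(G)+o(\delta_n)\to\kappa>0$, and $\hat C(G)=O_P(1)$. Hence (1) yields

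$$\frac{\hat v(y_n)}{\|v(y_n)\|}=\frac{\hat C(G)\beta+o_P(\delta_n)}{C(G)+o(\delta_n)}=\frac{\hat C(G)}{C(G)}\,\beta+o_P(\delta_n),$$

which is (3). If $k_n\delta_n^2=n\bar F(y_n)^{1-2/q}/g^2(y_n)$ is bounded, then

$$\sqrt{k_n}\left(\frac{\hat v(y_n)}{\|v(y_n)\|}-\beta\right)=\xi_n\beta+o_P(1)\xrightarrow{d}\xi\beta.\qquad\square$$

**Proof of Corollary 1.** (i) With probability tending to one, $\hat C(G)>\kappa/2$. On this event, $\hat v(y_n)$ is a positive multiple of $x_n=\beta+\hat C(e)/\hat C(G)$, and $x_n=\beta+o_P(\delta_n)$. The claim follows from the inequality $\big\|x/\|x\|-\beta\big\|\le2\|x-\beta\|$, valid for all $x\ne0$.

(ii) We have $1/q<\gamma c<1/2-\gamma$, and thus $2\gamma q/(q-2)<1$. Hölder's inequality, Lemma 1 and (5) give

$$M(\|e\|^2)\le M(S^2\|e\|^2)\le M\big(S^{2q/(q-2)}\big)^{1-2/q}M(\|e\|^q)^{2/q}\to0.$$

Applying (4) to each coordinate, $D(e)$ and $D(Se)$ are $o_P(k_n^{-1/2})$, while $\hat M(e)$ and $\hat M(Se)$ are $o_P(1)$. Since $D(1)$ and $D(S)$ are $O_P(k_n^{-1/2})$,

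$$\hat C(e)-C(e)=D(Se)+D(1)\hat M(Se)-M(S)D(e)-D(S)\hat M(e)=o_P(k_n^{-1/2}).$$

By (1) and Propositions 1 and 2,

$$\sqrt{k_n}\,\frac{\hat v(y_n)-v(y_n)}{\|v(y_n)\|}=\frac{C(G)\,\xi_n\beta+o_P(1)}{C(G)+o(1)}\xrightarrow{d}\xi\beta.\qquad\square$$
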